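# Optimal Rates for Corruption Robust Offline RLHF

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider offline reinforcement learning from human feedback (RLHF) in a linear MDP when an attacker may replace an $\varepsilon$-fraction of the labeled trajectory pairs. Mandal, Nika, Kamalaruban, Singla and Radanović bounded the suboptimality gap by $\varepsilon^{1-o(1)}$ under uniform coverage, by $\varepsilon^{1/4}$ under a low relative condition number, and by $\sqrt\varepsilon$ under a bounded generalized coverage ratio. We show that the optimal rates are $\varepsilon$, $\sqrt\varepsilon$ and $\varepsilon$, respectively, and that they are attainable in polynomial time. The optimal gaps do not depend on the feature dimension. Under the two partial coverage assumptions, our upper and lower bounds agree up to absolute constants, including their dependence on the horizon, the coverage parameter and the curvature of the link function. The method is a pessimistic actor-critic that tests its residuals against bounded functions.

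## 1 Introduction

Offline RLHF learns a policy from a fixed collection of comparisons between trajectories. Such collections are often crowd-sourced, and both the labels and the trajectories may be unreliable. How much damage a small corrupted fraction can do depends on how well the clean data cover a good policy.

Mandal et al. [MNK+24] formalized this problem for linear MDPs and gave a different algorithm for each of three coverage assumptions. None of their bounds is linear in $\varepsilon$, and the bounds under partial coverage come without matching lower bounds. This leaves a basic question: *what is the exact price of corruption under each coverage assumption, and can an efficient algorithm achieve it?*

| Type of coverage | Gap in [MNK+24] | Our upper bound | Our lower bound |
|---|---|---|---|
| Uniform ($\xi$) | $\frac{H^3+\sqrt{Hd}}{\xi}\varepsilon^{1-o(1)}$ | $(\kappa+HR)\sqrt H\,\varepsilon/\xi$ | $\kappa\sqrt H\,\varepsilon/\xi$ |
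| Relative condition number ($\alpha$) | $H^2d\kappa\sqrt{\alpha\varepsilon}+H^{5/4}d^{3/4}(\alpha\varepsilon)^{1/4}$ | $(\sqrt\kappa+HR)\sqrt{\alpha\varepsilon}$ | matching |
| Generalized coverage ratio ($\nu$) | $\nu\kappa H^2d^{3/2}\sqrt\varepsilon$ | $(\kappa+HR)\sqrt{H\nu}\,\varepsilon$ | matching |

*Table 1. $H$ is the horizon, $d$ the dimension, $R$ a bound on the total reward, and $\kappa$ the inverse slope of the link. The first bound of [MNK+24] also carries an exponential curvature factor. Lower bounds are truncated at a constant.*

Our results are as follows.

1. Under **uniform coverage**, the gap is linear in $\varepsilon$, with no $\varepsilon^{-o(1)}$ factor.
2. Under a **low relative condition number**, the gap drops from $\varepsilon^{1/4}$ to $\sqrt\varepsilon$, which is optimal. The required sample size drops from $H^{3/2}\mathrm{poly}(d)/\varepsilon^3$ to $\tilde O(Hd/\varepsilon)$.
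3. Under a **bounded generalized coverage ratio**, the gap drops from $\sqrt\varepsilon$ to $\varepsilon$, which is optimal. A linear rate therefore needs coverage of only one policy. We also remove the relative condition number assumption that [MNK+24] additionally make in this case.

One algorithm attains all three bounds without knowing $\xi$, $\alpha$ or $\nu$. It runs in polynomial time if linear functions can be optimized over the feature set. Without such an oracle it still runs in polynomial time, with $dHR$ in place of $HR$. For history-dependent behavior policies the two linear bounds remain valid, and attaining them in polynomial time costs us a factor $Hd$.

### 1.1 Related Work

**Preference-based RL:** Pessimistic methods for clean comparisons were analyzed in [ZJJ23, ZUK+23], from which we take the idea of measuring value relative to a reference policy. The closest work to ours is [MNK+24]. Its extension to Markov games [NMK+26] obtains $\varepsilon^{1-o(1)}$ under uniform coverage and $\sqrt\varepsilon$ under unilateral coverage. With one agent, unilateral coverage requires every policy to be covered. Corruption of the labels alone is studied in [ZWO25, WHZ26]. The latter paper obtains a linear rate when each label is replaced independently with probability $\varepsilon$. Our attacker chooses which samples to change, and may change their trajectories too.

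**Corruption robust RL:** With observed rewards, [ZCZS22] obtain a linear rate under uniform coverage and $\tilde O(H^2d\sqrt{\alpha\varepsilon})$ under a relative condition number. Their lower bound is linear in $\varepsilon$. For sparse MDPs under single-policy coverage, [TNR+26] combine an actor-critic with robust regression and obtain $\sqrt\varepsilon$, or $\varepsilon^{1/4}$ with an efficient regression oracle. The bounds of [YYGZ23] are linear in a different corruption measure, defined through Bellman residuals.

**Techniques:** The pessimistic actor-critic scheme is due to [ZWB21], and constraining Bellman residuals through test functions is due to [ZW22]. The exponential loss and the working response of logistic regression are classical; see [FHT00]. Our sign tests follow minimum distance estimation [Yat85]. What we add is a tolerance for each test that reflects corruption, a convex reward confidence set with optimal dependence on $\kappa$, a reduction of all three coverage assumptions to one notion, and the lower bound constructions.

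## 2 Preliminaries

**Markov decision process:** The MDP has state space $\mathcal S$, a finite set $\mathcal A$ of $A\ge2$ actions, horizon $H$, initial distribution $\rho$, transitions $P_h$ and rewards $r_h$. A trajectory is any sequence $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$, and its reward is $r(\tau)=\sum_h r_h(s_h,a_h)$.

**Policy:** Policies may be randomized and history-dependent. A policy is *Markov* if its action at step $h$ depends only on $s_h$. We write $V^\pi=\mathbb E_\pi r(\tau)$ and $\mathrm{SubOpt}(\hat\pi,\pi)=V^\pi-V^{\hat\pi}$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only.

### 2.1 Offline RLHF

**Assumption 2.1 (Preference model).** The clean data are $N$ i.i.d. tuples $(\tau^0,\tau^1,o)$. The trajectories $\tau^0\sim\mu_0$ and $\tau^1\sim\mu_1$ are drawn independently from two behavior policies. The label $o\in\{\pm1\}$ satisfies
$$\mathbb P(o=1\mid\tau^0,\tau^1)=\sigma\big(r(\tau^1)-r(\tau^0)\big),\qquad \sigma(u)=1/(1+e^{-u}).$$

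The learner does not know $\rho$, $P$, $r$, $\mu_0$ or $\mu_1$.

### 2.2 Contamination Model

**Assumption 2.2 ($\varepsilon$-corruption).** After seeing the clean data, an attacker replaces at most $\varepsilon N$ tuples by arbitrary tuples. The learner receives the resulting dataset $\mathcal D$ and the number $\varepsilon<1/2$.

We write $\mathbb E$ for expectation over a fresh clean tuple, with all learned quantities held fixed. We write $\hat{\mathbb E}$ for the average over the *corrupted* dataset. Set $\|F\|_{L_2}^2=\mathbb EF^2$ and $\|F\|_N^2=\hat{\mathbb E}F^2$.

### 2.3 Parametric Markov Decision Processes

**Definition 2.3 (Linear MDP [JYWJ20]).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ such that
$$r_h(s,a)=\phi(s,a)^\top\theta_h^\star,\qquad P_h(\cdot\mid s,a)=\phi(s,a)^\top\mathbf m_h(\cdot),$$
where $\mathbf m_h$ is a vector of signed measures.

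Let $\phi(\tau)\in\mathbb R^{Hd}$ concatenate the features along $\tau$. Define
$$\lambda^\pi=\mathbb E_\pi\phi(\tau),\qquad x=\phi(\tau^1)-\phi(\tau^0),\qquad \Sigma^{\rm diff}=\mathbb E\,xx^\top .$$
Define $\Sigma^{\rm avg}$ in the same way, with $\phi(\tau^1)+\phi(\tau^0)$ in place of $x$. Since $\phi(s,a)^\top\mathbf m_1(\mathcal S)=1$, constants are linear functions of $\phi(\tau)$.

We may assume that the features span $\mathbb R^d$, so that $\|w\|_\phi=\sup_{s,a}|\phi(s,a)^\top w|$ is a norm. The learner knows a compact convex set $\Theta\ni\theta^\star$ and numbers $R\ge1$ and $\kappa$ such that, for all $\theta\in\Theta$ and all pairs of trajectories,
$$\sum_h\|\theta_h\|_\phi\le R,\qquad 1/\sigma'(x^\top\theta)\le\kappa .$$
As $1/\sigma'(u)=2+e^u+e^{-u}$, we have $\kappa\ge4$ and $|x^\top\theta|\le\log\kappa\le\sqrt\kappa$.

The algorithm uses a norm $\|\cdot\|$ on $\mathbb R^d$ and a number $b\ge1$ such that $\|\int V\,d\mathbf m_h\|\le b\sup|V|$ for all bounded $V$. We allow two choices.

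- The norm $\|\cdot\|_\phi$ with $b=1$. This choice is always valid.
- The Euclidean norm with $b=\sqrt d$. This is the usual normalization of a linear MDP.

In both cases $\|w\|_\phi\le\|w\|\le\|w\|_2$. For a failure probability $\delta$ and a large absolute constant $C_0$, put
$$B=bR,\qquad K=b^2HR,\qquad \gamma=\frac{C_0Hd\log(NHBA/\delta)}{N},\qquad \bar\varepsilon=\varepsilon+\gamma .$$
We assume $\gamma\le1$. Table 1 reports the choice $b=1$, for which $K=HR$.

## 3 Robust RLHF with Coverage Certificates

The attacker can move the average of a function bounded by $M$ by at most $2M\varepsilon$. An analysis based only on squared errors applies this fact and then takes a square root. We avoid that loss by directly constraining the correlations between residuals and bounded test functions.

**Test functions:** Let $\mathcal L$ consist of the affine functions
$$f(\tau)=c+\sum_h\phi(s_h,a_h)^\top y_h,\qquad \|f\|=|c|+\sum_h\|y_h\|.$$
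We identify $f$ with its coefficients, and note that $\sup|f|\le\|f\|$. Let $\mathcal L_h$ be the subspace in which $y_k=0$ for $k>h$. Let $\mathcal L^{\rm pair}$ consist of the functions $f^0(\tau^0)+f^1(\tau^1)$ with $f^0,f^1\in\mathcal L$, normed by $\|f^0\|+\|f^1\|$.

**Reward confidence set:** Define the exponential loss and the working response by
$$\ell_\theta=\exp(-o\,x^\top\theta/2),\qquad Y_\theta=x^\top\theta+\frac{o}{\sigma(o\,x^\top\theta)} .$$
Let $\hat\theta$ minimize $\hat{\mathbb E}\ell_\theta$ over $\Theta$, and set $Y=Y_{\hat\theta}$. This first estimate may have error of order $\sqrt\varepsilon$. However, the bias of $Y$ as an estimate of $x^\top\theta^\star$ is of second order in that error.

For a large absolute constant $C_1$, let $\hat\Theta$ be the set of $\theta\in\Theta$ satisfying
$$\|x^\top(\theta-\hat\theta)\|_N^2\le C_1\kappa\bar\varepsilon, \tag{1}$$
$$\big|\hat{\mathbb E}[f\cdot(Y-x^\top\theta)]\big|\le C_1\big(\kappa\bar\varepsilon\|f\|+\sqrt{\kappa\gamma}\,\|f\|_N\big)\qquad\forall f\in\mathcal L^{\rm pair}. \tag{2}$$

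**Critic:** Fix a Markov policy $\pi$. A *critic* is a pair $(\theta,w)$ with $\theta\in\Theta$, $\|w_h\|\le B$ for all $h$, and $w_H=0$. It defines
$$Q_h(s,a)=\phi(s,a)^\top(\theta_h+w_h),\qquad V_h(s)=\sum_a\pi_h(a|s)Q_h(s,a),\qquad V_{H+1}=0,$$
$$\Delta_h(\tau)=\phi(s_h,a_h)^\top w_h-V_{h+1}(s_{h+1}),\qquad J=V_1(s_1^1)-\theta^\top\phi(\tau^1).$$
Here $(s_h^i,a_h^i)$ denotes step $h$ of $\tau^i$. The conditional mean of $\Delta_h$, given the history up to $(s_h,a_h)$, is
$$\bar\Delta_h(\tau)=\phi(s_h,a_h)^\top\Big(w_h-\int V_{h+1}\,d\mathbf m_h\Big).$$
The critic is *feasible* if $\theta\in\hat\Theta$ and, for all $h<H$, $i\in\{0,1\}$ and $f\in\mathcal L_h$,
$$\big|\hat{\mathbb E}[f(\tau^i)\Delta_h(\tau^i)]\big|\le C_1B\big(\bar\varepsilon\|f\|+\sqrt\gamma\,\|f(\tau^i)\|_N\big). \tag{3}$$

> **Algorithm 1: Robust RLHF with Bounded Tests**
>
> **Input:** dataset $\mathcal D$, corruption level $\varepsilon$, failure probability $\delta$.
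>
> 1. Compute $\hat\theta$ and form $\hat\Theta$.
> 2. Set $T=\lceil N\log A\rceil$, $\eta=1/(2B\sqrt N)$ and $v^1=0$.
> 3. For $t=1,\dots,T$:
>    - Set $\pi_h^t(a|s)\propto\exp(\phi(s,a)^\top v_h^t)$.
>    - Let $(\theta^t,w^t)$ minimize $\hat{\mathbb E}J$ over the feasible critics for $\pi^t$. If there are none, return any policy.
>    - Set $v_h^{t+1}=v_h^t+\eta(\theta_h^t+w_h^t)$ for all $h$.
> 4. **Return** the policy $\hat\pi$ that draws $t$ uniformly and follows $\pi^t$.

Both minimizations are convex, and objective accuracy $1/N$ suffices. Each family of constraints in (2) and (3) has the form
$$|y^\top z|\le c\|y\|+\|My\|_2\quad\text{for all }y,$$
where $M$ is a data matrix and $z$ is affine in $(\theta,w)$. By comparing support functions, this says that $z=cz_1+M^\top z_2$ for some $z_1$ in the dual unit ball and some $z_2$ with $\|z_2\|_2\le1$.

For the Euclidean norm, these are second-order cone constraints of polynomial size. For $\|\cdot\|_\phi$, the dual ball of each block is the convex hull of the vectors $\pm\phi(s,a)$, so linear optimization over the features suffices for the ellipsoid method. In both cases we assume a separation oracle for $\Theta$, which is immediate for Euclidean balls.

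The next two lemmas hold on an event $\mathcal E$ of probability at least $1-\delta$, defined in Appendix A.1.

**Lemma 3.1.** *On $\mathcal E$ we have $\theta^\star\in\hat\Theta$. Moreover, for all $\theta\in\hat\Theta$ and $f\in\mathcal L^{\rm pair}$,*
$$\|x^\top(\theta-\theta^\star)\|_{L_2}\lesssim\sqrt{\kappa\bar\varepsilon},\qquad \big|\mathbb E[f\,x^\top(\theta-\theta^\star)]\big|\lesssim\kappa\bar\varepsilon\|f\|+\sqrt{\kappa\gamma}\,\|f\|_{L_2}.$$

**Lemma 3.2.** *On $\mathcal E$, in each round $t$, some feasible critic has $\theta=\theta^\star$ and represents the true value functions of $\pi^t$. Every feasible critic satisfies, for all $h<H$, $i\in\{0,1\}$ and $f\in\mathcal L_h$,*
$$\|\bar\Delta_h\|_{L_2(\mu_i)}\lesssim bB\sqrt{\bar\varepsilon},\qquad \big|\mathbb E_{\mu_i}[f\bar\Delta_h]\big|\lesssim B\big(\bar\varepsilon\|f\|+\sqrt\gamma\,\|f\|_{L_2(\mu_i)}\big).$$

To transfer these estimates to a target policy, we reweight the data so that it reproduces the mean feature of that policy.

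**Definition 3.3 (Coverage certificate).** A *certificate* for $\pi$ is a pair $g=(g^0,g^1)$ of real functions on trajectories such that
$$\lambda^\pi=\mathbb E_{\mu_0}[g^0(\tau)\phi(\tau)]+\mathbb E_{\mu_1}[g^1(\tau)\phi(\tau)]. \tag{4}$$
It is *affine* if $g^0,g^1\in\mathcal L$. Norms of $g$ are sums over its two components; for example, $\|g\|_{L_2}=\sum_i\|g^i\|_{L_2(\mu_i)}$.

The weights may be negative, and $\pi$ may visit states that never occur in the data.

**Theorem 3.4.** *With probability at least $1-\delta$, the output of Algorithm 1 satisfies the following for every policy $\pi$ and every certificate $g$ for $\pi$.*

*(a) For arbitrary behavior policies,*
$$\mathrm{SubOpt}(\hat\pi,\pi)\lesssim(\sqrt\kappa+K)\sqrt{\bar\varepsilon}\;\|g\|_{L_2}.$$

*(b) If $g$ is affine and $\mu_0,\mu_1$ are Markov, then*
$$\mathrm{SubOpt}(\hat\pi,\pi)\lesssim(\kappa+K)\,\bar\varepsilon\,\|g\|+(\sqrt\kappa+K)\sqrt\gamma\;\|g\|_{L_2}.$$

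Both hypotheses in (b) can be removed by adding sign tests to the definition of feasibility:
$$\begin{aligned}
\big|\hat{\mathbb E}[\operatorname{sgn}(u^\top x)\,(Y-x^\top\theta)]\big|&\le C_1\kappa(\varepsilon+\sqrt\gamma),&&u\in\mathbb R^{Hd},\\
\big|\hat{\mathbb E}[\operatorname{sgn}(u^\top\phi(s_h^i,a_h^i))\,\Delta_h(\tau^i)]\big|&\le C_1B(\varepsilon+\sqrt\gamma),&&u\in\mathbb R^{d},\ h<H,\ i\in\{0,1\}.
\end{aligned}\tag{5}$$
Here $\operatorname{sgn}(0)=1$.

**Theorem 3.5.** *Let the behavior policies be arbitrary, and add all the constraints (5) to Algorithm 1. With probability at least $1-\delta$, for every $\pi$ and every certificate $g$ for $\pi$,*
$$\mathrm{SubOpt}(\hat\pi,\pi)\lesssim(\kappa+HB)(\varepsilon+\sqrt\gamma)\,\|g\|_\infty .$$
*In polynomial time one can select at most $3Hd$ of these constraints for which the same bound holds with an extra factor $Hd$.*

This also gives a linear rate under ordinary single-policy concentrability. If the trajectory density ratio of $\pi$ to $\mu_1$ is at most $C$, then that ratio is a certificate with $\|g\|_\infty\le C$. If $\mu_1$ is Markov and only the state-action density ratios are at most $C$, there is a certificate with $\|g\|_\infty\le1+HC$ (Appendix A.5).

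## 4 Uniform Coverage

The condition in [MNK+24] is $\Sigma^{\rm diff}\succeq\xi L\cdot\mathrm{Id}$, where $L$ bounds $\|\phi(\tau)\|_2$; we take $L=\sqrt H$. In a linear MDP, the direction that represents the constant function always lies in the kernel of $\Sigma^{\rm diff}$. We therefore weaken the condition so that it concerns only the range of this matrix.

**Assumption 4.1 (Uniform coverage).** For some $\xi\in(0,1]$, every nonzero eigenvalue of $\Sigma^{\rm diff}$ is at least $\xi\sqrt H$. The range of $\Sigma^{\rm diff}$ contains $\lambda^\pi-\lambda^{\mu_1}$ for every $\pi$.

**Proposition 4.2.** *Suppose Assumption 4.1 holds, the behavior policies are Markov, and $\gamma\le\varepsilon^2$, for which $N=\tilde\Omega(Hd/\varepsilon^2)$ suffices. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\sup_\pi\mathrm{SubOpt}(\hat\pi,\pi)\lesssim(\kappa+K)\sqrt H\,\varepsilon/\xi .$$
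*For arbitrary behavior policies, the two algorithms of Theorem 3.5 attain this bound and $Hd$ times this bound, respectively.*

Our lower bounds use the following convention. Take $\Theta=\{\theta:\sum_h\|\theta_h\|_\phi\le R\}$ and $\kappa=1/\sigma'(2R)$. We call a gap $U$ *unavoidable* under a coverage assumption if, for some absolute constant $c>0$, the following holds. For all $H,N\ge1$, $R\ge1$, $\varepsilon\in(0,1/2)$ and every learner, there are a linear MDP with $d\le4$, Markov behavior policies and an attacker such that:

- the coverage assumption holds for an optimal policy $\pi^\star$;
- $\mathrm{SubOpt}(\hat\pi,\pi^\star)\ge c\min\{1,U\}$ with probability at least $3/8$.

**Theorem 4.3.** *For $\xi\le1/3$, the gap $\kappa\sqrt H\,\varepsilon/\xi$ is unavoidable under Assumption 4.1.*

This matches Proposition 4.2 whenever $\kappa\gtrsim HR$, which includes the common normalization $R=H$.

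## 5 Low Relative Condition Number

Let $\Sigma_{\pi^\star}=\mathbb E_{\pi^\star}\phi(\tau)\phi(\tau)^\top$. Let $\Sigma^{\rm diff}_{\pi^\star,\mu_1}$ be the matrix $\Sigma^{\rm diff}$ with $\pi^\star$ in place of $\mu_0$.

**Assumption 5.1 (Relative condition number).** For a target policy $\pi^\star$ and some $\alpha\ge1$, at least one of the following holds:
$$\Sigma^{\rm diff}_{\pi^\star,\mu_1}\preceq\alpha\Sigma^{\rm diff},\qquad\qquad \Sigma_{\pi^\star}\preceq\alpha\Sigma^{\rm avg}.$$

The $\varepsilon^{1/4}$ bound of [MNK+24] assumes both inequalities.

**Proposition 5.2.** *Suppose Assumption 5.1 holds and $\gamma\le\varepsilon$, for which $N=\tilde\Omega(Hd/\varepsilon)$ suffices. For arbitrary behavior policies, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{SubOpt}(\hat\pi,\pi^\star)\lesssim(\sqrt\kappa+K)\sqrt{\alpha\varepsilon}.$$

**Theorem 5.3.** *For $\alpha\ge400$, the gap $(\sqrt\kappa+HR)\sqrt{\alpha\varepsilon}$ is unavoidable, even when both inequalities of Assumption 5.1 hold.*

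## 6 Bounded Generalized Coverage Ratio

The last assumption originates in [GNOP23]. We use the form given in [MNK+24] that does not require invertibility.

**Assumption 6.1 (Generalized coverage ratio).** For a target policy $\pi^\star$, we have $\lambda^{\pi^\star}=\Sigma^{\rm avg}y$ for some $y$ with $\|y\|_2^2\le\nu$.

This assumption yields a *bounded* certificate, whereas Assumption 5.1 controls only a second moment. That difference accounts for the different exponents of $\varepsilon$.

**Proposition 6.2.** *Suppose Assumption 6.1 holds, the behavior policies are Markov, and $\gamma\le\varepsilon^2$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{SubOpt}(\hat\pi,\pi^\star)\lesssim(\kappa+K)\sqrt{H\nu}\;\varepsilon .$$
*For arbitrary behavior policies, the two algorithms of Theorem 3.5 attain this bound and $Hd$ times this bound, respectively.*

**Theorem 6.3.** *For $\nu\ge400$, the gap $(\kappa+HR)\sqrt{H\nu}\,\varepsilon$ is unavoidable under Assumption 6.1.*

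## 7 Conclusion

We have determined the optimal dependence on $\varepsilon$ under all three coverage assumptions. Under the two partial coverage assumptions, we have determined the whole corruption term up to constants when $\varepsilon$ is small.

Several questions remain. Under uniform coverage, our bounds differ when $\kappa\ll HR$. We do not know whether efficient algorithms must pay dimension factors when there is no feature oracle or when the behavior policies are history-dependent. We have also not shown that our sample sizes are optimal.

## A Missing Proofs from Section 3

### A.1 Uniform Concentration

Let $\theta,\theta'$ range over $\Theta$, and let $f$ range over the unit ball of $\mathcal L^{\rm pair}$. Let $(\theta,w)$ range over all critics for all softmax policies with parameters $\|v_h\|_\phi\le T$. Since $|Q_h|\le2B$, these policies include every $\pi^t$.

Each function $F$ below satisfies $|F|\le M$ on every tuple, clean or corrupted.

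| $F$ | $M$ |
|---|---|
| $f$ | $1$ |
| $\ell_\theta-\ell_{\theta^\star}$ | $\sqrt\kappa$ |
| $x^\top(\theta-\theta')$ | $2\sqrt\kappa$ |
| $f\cdot(Y_{\theta'}-x^\top\theta)$ | $2\kappa$ |
| $f\cdot\Delta_h(\tau^i)$, $\ \bar\Delta_h(\tau^i)$, $\ J$ | $3B$ |

**Lemma A.1.** *There is an event $\mathcal E$ of probability at least $1-\delta$, determined by the clean data, on which the following hold for every attack, every $F$ above, and every sign function $S$ appearing in (5):*
$$|\hat{\mathbb E}F-\mathbb EF|\le5M\bar\varepsilon+\sqrt{2\gamma}\,\|F\|_{L_2}, \tag{6}$$
$$\|F\|_N\lesssim\|F\|_{L_2}+M\sqrt{\bar\varepsilon},\qquad \|F\|_{L_2}\lesssim\|F\|_N+M\sqrt{\bar\varepsilon}, \tag{7}$$
$$|\hat{\mathbb E}[SF]-\mathbb E[SF]|\lesssim M(\varepsilon+\sqrt\gamma). \tag{8}$$

*Proof.* Each family is indexed by $O(H)$ parameter blocks. Each block is a scalar in $[-1,1]$ or a vector in a $\|\cdot\|_\phi$-ball of radius $B+T$.

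Moving each block by at most $\zeta$ changes $F$ uniformly by $O(HM\zeta)$. To see this, note that the derivatives of $\ell_\theta$ and $Y_\theta$ in $x^\top\theta$ are bounded by $\sqrt\kappa$ and $\kappa$, and that softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$.

By the volume bound for nets, each family therefore has a sup-norm $M/N$-net of logarithmic size $O(Hd\log(NHBA))$. The same holds for the squares $F^2$, with $M^2$ in place of $M$.

Bernstein's inequality and a union bound show that, on these nets, the clean average is within $\sqrt{2\gamma}\|F\|_{L_2}+\frac43M\gamma$ of $\mathbb EF$. Passing from the net to the whole family adds at most $(2+\sqrt2)M/N$. The attack adds at most $2M\varepsilon$. This proves (6).

Applying the same bound to $F^2$ gives
$$|\hat{\mathbb E}F^2-\mathbb EF^2|\le5M^2\bar\varepsilon+\sqrt{2\gamma}\,M\|F\|_{L_2}\le\tfrac12\mathbb EF^2+6M^2\bar\varepsilon,$$
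which proves (7).

For (8), fix $F$ in a net. By Sauer's lemma, each family of sign functions takes at most $(N+1)^{Hd}$ patterns on the clean sample. Symmetrization, the finite-class maximal inequality and the bounded differences inequality then bound the clean deviation, uniformly in $S$, by
$$O\Big(M\sqrt{\big(Hd\log(N+1)+\log(1/\delta')\big)/N}\Big)$$
with probability $1-\delta'$. Take a union bound over the nets, and add the net and attack errors as before. ∎

By (7) and homogeneity, $\sqrt\gamma\|f\|_N\lesssim\sqrt\gamma\|f\|_{L_2}+\bar\varepsilon\|f\|$, and likewise with the two norms exchanged. Hence the right sides of (2) and (3) change only by absolute factors when $\|\cdot\|_N$ is replaced by $\|\cdot\|_{L_2}$. We use this freely, and we work on $\mathcal E$ for the rest of Appendix A.

### A.2 Proof of Lemma 3.1

We first show that the excess exponential loss controls both the bias and the variance of the working response.

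**Lemma A.2.** *Suppose $1/\sigma'(u)\le\kappa$ and $1/\sigma'(u^\star)\le\kappa$, and let $o\in\{\pm1\}$ have probability $\sigma(ou^\star)$. Put*
$$t=u^\star-u,\qquad c=\sqrt{\kappa\sigma'(u^\star)}\ge1,\qquad \Gamma=2c\,(\cosh(t/2)-1),$$
$$\Lambda=e^{-ou/2}-e^{-ou^\star/2},\qquad Y=u+o/\sigma(ou).$$
*Then:*

1. *$t^2\le4\Gamma$, $\ \sqrt\kappa\,\mathbb E\Lambda=\Gamma$, and $\mathbb E\Lambda^2\le4\Gamma$;*
2. *$|\mathbb EY-u^\star|\le5\Gamma$;*
3. *$\mathbb E(Y-u^\star)^2\le14\kappa(1+\Gamma)$.*

*Proof.* **Part 1.** The first claim follows from $\cosh s\ge1+s^2/2$. For either value of $o$,
$$\sigma(ou^\star)e^{-ou^\star/2}=\sqrt{\sigma'(u^\star)},\qquad \Lambda=e^{-ou^\star/2}(e^{ot/2}-1).$$
Summing over $o$ gives the second claim. Next,
$$\Lambda^2=(e^{-ou/4}+e^{-ou^\star/4})^2e^{-ou^\star/2}(e^{ot/4}-1)^2\le4\sqrt\kappa\,e^{-ou^\star/2}(e^{ot/4}-1)^2.$$
Therefore
$$\mathbb E\Lambda^2\le4c\big[(e^{t/4}-1)^2+(1-e^{-t/4})^2\big]\le4c\,(e^{t/4}-e^{-t/4})^2=4\Gamma .$$

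**Part 2.** Direct calculation gives $\mathbb EY-u^\star=D-t$, where
$$D=\frac{\sigma(u^\star)-\sigma(u)}{\sigma'(u)}=2\sqrt{\frac{\sigma'(u^\star)}{\sigma'(u)}}\,\sinh(t/2).$$
Suppose $|t|\le1$. Since $|(\log\sigma')'|\le1$,
$$|D-t|=\Big|\int_0^t\Big(\frac{\sigma'(u+s)}{\sigma'(u)}-1\Big)ds\Big|\le e^{|t|}-1-|t|\le t^2\le4\Gamma .$$
Suppose instead $|t|>1$. Then $|D|\le2c\,|\sinh(t/2)|=\Gamma\coth(|t|/4)\le5\Gamma$ and $|t|\le t^2\le4\Gamma$. As $D$ and $t$ have the same sign, $|D-t|\le5\Gamma$.

**Part 3.** By the previous parts, $|D|\le|t|+5\Gamma\le1+t^2/4+5\Gamma\le1+6\Gamma$. Also $1/\sigma(ou)\le\kappa$ and
$$\mathbb E[1/\sigma(ou)]=2+(1-2\sigma(u))D\le3+6\Gamma .$$
Thus $\mathbb E(Y-u^\star)^2\le2t^2+2\kappa(3+6\Gamma)\le14\kappa(1+\Gamma)$, using $\kappa\ge4$. ∎

*Proof of Lemma 3.1.* Apply Lemma A.2 conditionally on the two trajectories, with $u=x^\top\hat\theta$ and $u^\star=x^\top\theta^\star$. The definition of $\hat\theta$ gives $\hat{\mathbb E}\Lambda\le1/N$. So (6) and Part 1 give
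$$\mathbb E\Gamma=\sqrt\kappa\,\mathbb E\Lambda\le6\kappa\bar\varepsilon+\sqrt{8\kappa\gamma\,\mathbb E\Gamma}.$$
It follows that
$$\mathbb E\Gamma\le20\kappa\bar\varepsilon,\qquad \|x^\top(\hat\theta-\theta^\star)\|_{L_2}^2\le80\kappa\bar\varepsilon. \tag{9}$$
By (7), $\theta^\star$ satisfies (1) if $C_1$ is large. Conversely, (7), (9) and the triangle inequality show that every $\theta\in\Theta$ satisfying (1) has $\|x^\top(\theta-\theta^\star)\|_{L_2}\lesssim\sqrt{\kappa\bar\varepsilon}$.

Take such a $\theta$, and take $f$ with $\|f\|=1$. Parts 2 and 3, together with (9), give
$$\big|\mathbb E[f\cdot(Y-x^\top\theta^\star)]\big|\lesssim\kappa\bar\varepsilon,\qquad \|f\cdot(Y-x^\top\theta)\|_{L_2}^2\lesssim\kappa\|f\|_{L_2}^2+\kappa^2\bar\varepsilon .$$
Using (6) and $\sqrt{\gamma\bar\varepsilon}\le\bar\varepsilon$, we obtain
$$\Big|\hat{\mathbb E}[f\cdot(Y-x^\top\theta)]-\mathbb E[f\,x^\top(\theta^\star-\theta)]\Big|\lesssim\kappa\bar\varepsilon+\sqrt{\kappa\gamma}\,\|f\|_{L_2}. \tag{10}$$
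For $\theta=\theta^\star$, the constant in (10) does not depend on $C_1$. Hence $\theta^\star$ satisfies (2) if $C_1$ is large. For $\theta\in\hat\Theta$, combining (10) with (2) proves the last claim. ∎

### A.3 Proof of Lemma 3.2

Take $\theta=\theta^\star$ and $w_h=\int V^{\pi^t}_{h+1}\,d\mathbf m_h$, where $V_h^{\pi^t}$ is the true value function. Then $\|w_h\|\le bR=B$. By the Bellman equations, this critic represents the true value functions, and $\bar\Delta_h=0$.

For any critic and any $f\in\mathcal L_h$, conditioning on the history up to $(s_h,a_h)$ gives $\mathbb E_{\mu_i}[f\Delta_h]=\mathbb E_{\mu_i}[f\bar\Delta_h]$. Since $|\Delta_h|\le3B$, (6) yields
$$\big|\hat{\mathbb E}[f(\tau^i)\Delta_h(\tau^i)]-\mathbb E_{\mu_i}[f\bar\Delta_h]\big|\lesssim B\big(\bar\varepsilon\|f\|+\sqrt\gamma\,\|f\|_{L_2(\mu_i)}\big).$$
So the true critic satisfies (3) if $C_1$ is large, and every feasible critic satisfies the second inequality of the lemma.

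Finally, $\bar\Delta_h$ itself lies in $\mathcal L_h$, with norm at most $B+2bB\le3bB$. Using it as the test function gives
$$\|\bar\Delta_h\|_{L_2(\mu_i)}^2\lesssim bB^2\bar\varepsilon+B\sqrt\gamma\,\|\bar\Delta_h\|_{L_2(\mu_i)}.$$
Solving this quadratic inequality proves the first inequality. ∎

### A.4 Proof of Theorem 3.4

**From a certificate to a test for the reward.** Let $c_i=\mathbb E_{\mu_i}g^i$. Constants are linear in $\phi(\tau)$, so (4) implies $c_0+c_1=1$. In particular, $\|g\|_{L_2}\ge1$. Define
$$G=g^1(\tau^1)-g^0(\tau^0)-c_1 .$$
By independence of the two trajectories,
$$\mathbb E[Gx]=\lambda^\pi-c_1\lambda^{\mu_0}-c_0\lambda^{\mu_1}-c_1(\lambda^{\mu_1}-\lambda^{\mu_0})=\lambda^\pi-\lambda^{\mu_1}. \tag{11}$$
We have $\|G\|_{L_2}\le2\|g\|_{L_2}$ and $\|G\|_\infty\le2\|g\|_\infty$. If $g$ is affine, then $G\in\mathcal L^{\rm pair}$ and $\|G\|\le2\|g\|$.

**Pessimism.** In round $t$ the true critic is feasible, and its population objective is $V^{\pi^t}-V^{\mu_1}$. Applying (6) to $J$ for the true critic and for the chosen one gives
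$$\mathbb E_\rho V_1^t-(\theta^t)^\top\lambda^{\mu_1}\le V^{\pi^t}-V^{\mu_1}+O\big(B(\bar\varepsilon+\sqrt\gamma)\big).$$

**Decomposition.** By definition, $\phi^\top\theta_h^t=Q_h^t-P_hV_{h+1}^t-\bar\Delta_h^t$. Summing along a trajectory of $\pi$ and taking expectations,
$$(\theta^t)^\top\lambda^\pi=\mathbb E_\rho V_1^t+\sum_h\mathbb E_\pi[Q_h^t-V_h^t]-\sum_{h<H}\mathbb E_\pi\bar\Delta_h^t .$$
Since $V^\pi-V^{\mu_1}=(\theta^\star)^\top(\lambda^\pi-\lambda^{\mu_1})$, the last two displays give
$$V^\pi-V^{\pi^t}\le\sum_h\mathbb E_\pi[Q_h^t-V_h^t]+(\theta^\star-\theta^t)^\top(\lambda^\pi-\lambda^{\mu_1})-\sum_{h<H}\mathbb E_\pi\bar\Delta_h^t+O\big(B(\bar\varepsilon+\sqrt\gamma)\big).$$

**The actor.** For any sequence of gains in an interval of length $W$, exponential weights over $A$ actions has regret at most $(\log A)/\eta+\eta TW^2/8$ [CL06, Theorem 2.2]. With $W=4B$, this gives, for every $h$, $s$ and $a$,
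$$\frac1T\sum_t\big(Q_h^t(s,a)-V_h^t(s)\big)\le\frac{3B}{\sqrt N}.$$
Now average the decomposition over $t$. Use (11) for the reward term, and apply (4) to the linear function $\bar\Delta_h^t$. This yields
$$\mathrm{SubOpt}(\hat\pi,\pi)\le\max_t\Big\{\big|\mathbb E[G\,x^\top(\theta^t-\theta^\star)]\big|+\sum_{h<H}\sum_i\big|\mathbb E_{\mu_i}[g^i\bar\Delta_h^t]\big|\Big\}+O(B\bar\varepsilon+HB\sqrt\gamma). \tag{12}$$
The last term is absorbed in each claimed bound, because each norm of $g$ is at least one.

**Part (a).** Apply Cauchy–Schwarz to each expectation in (12). Then use the first inequalities of Lemmas 3.1 and 3.2, and note that $HbB=K$.

**Part (b).** Bound the reward term by Lemma 3.1 with $f=G$.

For the other terms, let $g_h^i$ be the conditional expectation of $g^i$ under $\mu_i$, given the history up to $(s_h,a_h)$. Then $\mathbb E_{\mu_i}[g^i\bar\Delta_h^t]=\mathbb E_{\mu_i}[g_h^i\bar\Delta_h^t]$.

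We claim that $g_h^i\in\mathcal L_h$. Let $y_1,\dots,y_H$ be the coefficients of $g^i$. Since $\mu_i$ is Markov, the conditional mean of $\sum_{k>h}\phi(s_k,a_k)^\top y_k$ given the history up to $s_{h+1}$ is a function $W(s_{h+1})$, and $|W|\le\sum_{k>h}\|y_k\|$. Averaging over $s_{h+1}$ turns this into $\phi(s_h,a_h)^\top\int W\,d\mathbf m_h$.

Hence $g_h^i\in\mathcal L_h$ and $\|g_h^i\|\le b\|g^i\|$. Jensen's inequality gives $\|g_h^i\|_{L_2(\mu_i)}\le\|g^i\|_{L_2(\mu_i)}$. By Lemma 3.2 with $f=g_h^i$, the double sum in (12) is $O(K\bar\varepsilon\|g\|+K\sqrt\gamma\|g\|_{L_2})$. ∎

### A.5 Proof of Theorem 3.5

Write $\varepsilon'=\varepsilon+\sqrt\gamma\ge\bar\varepsilon$. For a sign function $S$ of $x$, Lemma A.2 and (9) give $|\mathbb E[S\cdot(Y-x^\top\theta^\star)]|\lesssim\kappa\bar\varepsilon$. Two applications of (8) then give
$$\big|\hat{\mathbb E}[S\cdot(Y-x^\top\theta)]-\hat{\mathbb E}[S\,x^\top(\theta^\star-\theta)]\big|\lesssim\kappa\varepsilon'.$$
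For a sign function $S$ of $\phi(s_h^i,a_h^i)$, we have $\mathbb E[S\Delta_h(\tau^i)]=\mathbb E[S\bar\Delta_h(\tau^i)]$. So, again by (8),
$$\big|\hat{\mathbb E}[S\Delta_h(\tau^i)]-\hat{\mathbb E}[S\bar\Delta_h(\tau^i)]\big|\lesssim B\varepsilon'.$$
Thus the true critics satisfy (5) if $C_1$ is large, and (12) remains valid.

Each error function of a feasible critic has the form $z^\top\psi$. For the reward error, take $\psi=x$ and $M=\kappa$. For a Bellman error, take $\psi=\phi(s_h^i,a_h^i)$ and $M=B$. For each imposed direction $u$, the two displays and (5) give
$$\big|\hat{\mathbb E}[\operatorname{sgn}(u^\top\psi)\,z^\top\psi]\big|\lesssim M\varepsilon'. \tag{13}$$

**All directions.** Taking $u=z$ gives $\hat{\mathbb E}|z^\top\psi|\lesssim M\varepsilon'$. By (8), also $\mathbb E|z^\top\psi|\lesssim M\varepsilon'$. Hölder's inequality in (12) proves the first claim.

**Few directions.** We use the barycentric spanner theorem of [AK08]. It states that, given a linear optimization oracle for a compact set $Z$ spanning $\mathbb R^k$, one can find in polynomial time $k$ points of $Z$ such that every point of $Z$ is a linear combination of them with coefficients in $[-2,2]$.

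Apply it to the finite set
$$Z=\{\hat{\mathbb E}[\operatorname{sgn}(u^\top\psi)\psi]:u\}.$$
The maximum of $z^\top\zeta$ over $\zeta\in Z$ equals $\hat{\mathbb E}|z^\top\psi|$ and is attained at $u=z$. This supplies the oracle. It also shows that $Z$ has the same span as the observed vectors $\psi$, and we work within that span.

Impose (5) only for the $k\le\dim\psi$ directions that produce the spanner. There are at most $Hd+2(H-1)d\le3Hd$ such constraints in total. The spanner property and (13) give $\hat{\mathbb E}|z^\top\psi|\lesssim kM\varepsilon'$. Since $k\le Hd$, we conclude as before. ∎

**The certificate for state-action concentrability.** This construction is related to the change of trajectory measure in [JRX25]. Let $\mu_1$ be Markov, and let $\omega_h(s,a)\le C$ be the density ratio of $\pi$ to $\mu_1$ at step $h$. Let $\bar\omega_h(s)$ be its average over $a\sim\mu_{1,h}(\cdot|s)$. Take $g^0=0$ and
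$$g^1=1+\sum_h\big(\omega_h(s_h,a_h)-\bar\omega_h(s_h)\big).$$
View any $f=y^\top\phi(\tau)$ as a reward, and let $Q_h^f$ and $V_h^f$ be its value functions under $\mu_1$. The variable $\omega_h-\bar\omega_h$ has mean zero given the history up to $s_h$. Hence
$$\mathbb E_{\mu_1}[(\omega_h-\bar\omega_h)f]=\mathbb E_{\mu_1}[\omega_h(Q_h^f-V_h^f)]=\mathbb E_\pi[Q_h^f-V_h^f].$$
These terms telescope to $\mathbb E_\pi f-\mathbb E_{\mu_1}f$. So $g$ satisfies (4), and $\|g\|_\infty\le1+HC$.

## B Missing Proofs from Sections 4–6

### B.1 Proofs of Propositions 4.2, 5.2 and 6.2

**Lemma B.1.** *Suppose that $\lambda^\pi=\Sigma y$ with $\Sigma=\Sigma^{\rm avg}$, or that $\lambda^\pi-\lambda^{\mu_1}=\Sigma y$ with $\Sigma=\Sigma^{\rm diff}$. Then $\pi$ has an affine certificate with*
$$\|g\|\le1+4\sqrt H\|y\|_2,\qquad \|g\|_{L_2}\le1+2\sqrt{y^\top\Sigma y}.$$
*In the first case, both additive terms $1$ can be dropped.*

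*Proof.* Let $f=y^\top\phi(\tau)$, so that $\|f\|\le\sqrt H\|y\|_2$. In the two cases, respectively, take
$$g^i=f+\mathbb E_{\mu_{1-i}}f,\qquad\qquad g^i=\mathbf 1\{i=1\}+f-\mathbb E_{\mu_{1-i}}f .$$
Expanding $\Sigma y$ and using independence verifies (4). The bound on $\|g\|$ follows from $\sup|f|\le\|f\|$. The function $f\pm\mathbb E_{\mu_{1-i}}f$ is the conditional mean of $f(\tau^i)\pm f(\tau^{1-i})$ given $\tau^i$. Its second moment is therefore at most $y^\top\Sigma y$. ∎

*Proof of Proposition 4.2.* We have $\|\lambda^\pi-\lambda^{\mu_1}\|_2\le2\sqrt H$. So Assumption 4.1 gives the second case of Lemma B.1 with $\|y\|_2\le2/\xi$, and thus $\|g\|\le9\sqrt H/\xi$. Apply Theorem 3.4(b) or Theorem 3.5, using $\|g\|_{L_2}\le\|g\|_\infty\le\|g\|$. ∎

*Proof of Proposition 5.2.* By Jensen's inequality, $\lambda\lambda^\top\preceq\alpha\Sigma$, where $(\lambda,\Sigma)$ is either $(\lambda^{\pi^\star}-\lambda^{\mu_1},\Sigma^{\rm diff})$ or $(\lambda^{\pi^\star},\Sigma^{\rm avg})$. Hence $\lambda$ is orthogonal to $\ker\Sigma$, so $\lambda=\Sigma y$ for some $y$. Moreover,
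$$(y^\top\Sigma y)^2=(y^\top\lambda)^2\le\alpha\,y^\top\Sigma y.$$
Lemma B.1 gives $\|g\|_{L_2}\le3\sqrt\alpha$. Apply Theorem 3.4(a). ∎

*Proof of Proposition 6.2.* Lemma B.1 gives $\|g\|\le4\sqrt{H\nu}$. Apply Theorem 3.4(b) or Theorem 3.5. ∎

### B.2 Proofs of Theorems 4.3, 5.3 and 6.3

We use the standard two-point argument of robust statistics (see, e.g., [CGR18]).

**Lemma B.2.** *Consider two instances indexed by $z\in\{+,-\}$ that share the same features. Suppose their laws of one clean tuple are within total variation distance $\varepsilon/4$. Suppose also that, for every policy, the suboptimality gaps in the two instances sum to at least $2U$. Then every learner has gap at least $U$ with probability at least $3/8$ on one of the instances, under a suitable attack.*

*Proof.* Couple the two clean datasets optimally, tuple by tuple. In instance $+$, the attacker samples the coupled dataset and substitutes it if at most $\varepsilon N$ tuples differ. By Markov's inequality, this happens with probability at least $3/4$. In instance $-$, the attacker does nothing.

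The learner's outputs in the two instances are then within total variation distance $1/4$. Every output has gap at least $U$ in some instance. So the two failure probabilities sum to at least $3/4$. ∎

The next lemma is how we verify Assumption 5.1.

**Lemma B.3.** *Let $\beta\ge1$. Suppose every linear function $f$ of $\phi(\tau)$ satisfies*
$$\mathbb E_{\pi^\star}f^2\le\beta\,\mathbb E_{\mu_1}f^2,\qquad \mathbb E_{\mu_1}f^2\le4\,\mathbb E\big(f(\tau^0)+f(\tau^1)\big)^2 .$$
*Then both inequalities of Assumption 5.1 hold with $\alpha=4\beta$.*

*Proof.* The inequality for $\Sigma^{\rm avg}$ is immediate. For the other, let $c=\mathbb E_{\mu_0}f$ and recall that $f-c$ is linear. With $\tau\sim\pi^\star$,
$$\mathbb E\big(f(\tau)-f(\tau^1)\big)^2\le2(\beta+1)\,\mathbb E_{\mu_1}(f-c)^2\le4\beta\,\mathbb E\big(f(\tau^1)-f(\tau^0)\big)^2.$$
The last step uses independence and Jensen's inequality. ∎

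In all three constructions the features are probability vectors, written in a standard basis $(e_j)$. We identify $z$ with $\pm1$. For a vector $u$, let $[u]$ denote $H$ concatenated copies of $u$.

We will also use that, for $0\le q\le1$,
$$\sigma(2R-1+q)-\sigma(2R-1-q)\le2q\,\sigma'(2R-2)\le15q/\kappa. \tag{14}$$

#### Construction I: the terms linear in $\kappa$

Let $p\le1/3$ and $q\le1$. From a single initial state, action $j\in\{\bot,+,-\}$ has feature $e_j$. It leads to an absorbing state in which every action has feature $e_j$. Only step 1 is rewarded: action $\bot$ earns $-R$, and actions $\pm$ earn $R-1\pm zq$.

The policy $\mu_0$ plays $\bot$. The policy $\mu_1$ plays each of $\pm$ with probability $p$, and plays $\bot$ otherwise.

*Gap and distance.* The optimal value is $R-1+q$, while the value of any policy averaged over $z$ is at most $R-1$. So the two gaps sum to at least $2q$. By (14), the tuple laws are within distance $30pq/\kappa$. Lemma B.2 therefore gives the gap
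$$q=\min\{1,\ \kappa\varepsilon/(120p)\}.$$

*Uniform coverage.* We have $\Sigma^{\rm diff}=p\sum_{\pm}[e_\pm-e_\bot][e_\pm-e_\bot]^\top$. Its nonzero eigenvalues are $Hp$ and $3Hp$, and its range contains every $\lambda^\pi-\lambda^{\mu_1}$. Taking $p=\xi/\sqrt H$ proves Theorem 4.3.

*Generalized coverage.* We have $\Sigma^{\rm avg}[u]=H[Su]$, where
$$u^\top Su=p\sum_\pm(u_\pm+u_\bot)^2+4(1-2p)u_\bot^2\ge\tfrac p2\|u\|_2^2 .$$
Here we used $(u_\pm+u_\bot)^2\ge u_\pm^2/2-u_\bot^2$ and $1-2p\ge p$.

So $y=[S^{-1}e_z]/H$ satisfies $\Sigma^{\rm avg}y=\lambda^{\pi^\star}$ and $\|y\|_2\le2/(p\sqrt H)$. Taking $p=2/\sqrt{H\nu}$ shows that $\kappa\sqrt{H\nu}\,\varepsilon$ is unavoidable under Assumption 6.1.

#### Construction II: the term $\sqrt{\kappa\alpha\varepsilon}$

Let
$$p=\min\{1/4,\ \kappa\varepsilon/120\},\qquad q=\min\{1,\ \sqrt{\alpha p}/5\}.$$
The initial state is *rare* with probability $2p$ and *common* otherwise. In both states, actions $\bot$ and $0$ have features $e_\bot$ and $e_0$. Actions $\pm$ have features $e_\pm$ in the rare state and $(1-q)e_0+qe_\pm$ in the common state.

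After step 1, the process stays in a sink with feature $e_0$ and earns nothing. At step 1, the reward coefficients of $e_\bot$, $e_0$ and $e_\pm$ are $-R$, $R-1$ and $R-1\pm z$.

The policy $\mu_0$ plays $\bot$. The policy $\mu_1$ is uniform on $\{\bot,0\}$ in the common state and uniform on $\{+,-\}$ in the rare state. The optimal policy $\pi^\star$ plays $z$.

*Gap and distance.* The optimal value is at least $R-1+q$, and the value of any policy averaged over $z$ is at most $R-1$. So the gaps sum to at least $2q$. By (14), the tuple laws are within distance $30p/\kappa\le\varepsilon/4$.

*Coverage.* For linear $f$, let $f_j$ be its value when the first feature is $e_j$. Then
$$\mathbb E_{\pi^\star}f^2\le2f_0^2+(2q^2+2p)f_z^2,\qquad \mathbb E_{\mu_1}f^2\ge\tfrac14f_0^2+pf_z^2 .$$
So the first hypothesis of Lemma B.3 holds with $\beta=8+2q^2/p\le\alpha/4$.

Both trajectories play $\bot$ with probability at least $1/4$. Hence $f_\bot^2\le\mathbb E(f(\tau^0)+f(\tau^1))^2$. Together with
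$$f(\tau^1)^2\le2\big(f(\tau^0)+f(\tau^1)\big)^2+2f_\bot^2,$$
this gives the second hypothesis.

Since $q\gtrsim\min\{1,\sqrt{\kappa\alpha\varepsilon}\}$, the gap $\sqrt{\kappa\alpha\varepsilon}$ is unavoidable.

#### Construction III: the terms containing $HR$

Here a small set of trajectories carries all the information about the dynamics at every step. Errors then compound over the horizon, as they do in imitation learning [RB10].

Let $p=\varepsilon/8$ and $0<q\le1/H$. The states are $\mathsf c$, $\mathsf r$ and $\bot$, with initial probabilities $1/2$, $p$ and $1/2-p$. The four coordinates determine the transitions linearly:
$$e_0\mapsto\mathsf c,\qquad e_z\mapsto\mathsf r,\qquad e_{-z}\mapsto\bot,\qquad e_\bot\mapsto\bot .$$
In state $\bot$, every action has feature $e_\bot$. In states $\mathsf c$ and $\mathsf r$, the actions are:

- a *neutral* action, with feature $n=(1-q/2)e_0+(q/2)e_\bot$;
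- two *weak* actions $\pm$, with features $(1-q)e_0+qe_\pm$;
- two *strong* actions $\pm$, with features $e_\pm$ in $\mathsf r$. In $\mathsf c$ they duplicate the neutral action.

Only step $H$ is rewarded, with $\theta_H^\star=R(e_0+e_z)$. The value of a policy is therefore $R\cdot\mathbb P(s_{H+1}\ne\bot)$. The policy $\pi^\star$ that always plays the weak action $z$ never enters $\bot$ from another state, so it is optimal.

Both behavior policies equal the Markov policy $\mu$ that plays neutral in $\mathsf c$ and the strong action $z$ in $\mathsf r$.

*Distance.* If a trajectory of $\mu$ does not start in $\mathsf r$, then its law and its reward do not depend on $z$. So the tuple laws are within distance $2p=\varepsilon/4$.

*Gap.* Fix any policy, and let $E_h$ be the event $s_1=\dots=s_h=\mathsf c$. Under each action, the probability of staying in $\mathsf c$ is at least $1-q$ and does not depend on $z$. Hence the joint law of $E_h$ and the actions $a_1,\dots,a_h$ taken on it does not depend on $z$, and $\mathbb P(E_h)\ge\frac12(1-q)^{h-1}$.

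For each action in $\mathsf c$, the probabilities of moving to $\bot$ in the two instances sum to $q$. So the two gaps sum to at least
$$R\sum_{h=1}^H\tfrac12(1-q)^{h-1}q=\tfrac R2\big(1-(1-q)^H\big)\ge RHq/4 .$$
Lemma B.2 gives the gap $RHq/8$. It remains to see how large $q$ can be under each coverage assumption.

Under $\mu$, the feature $\phi(\tau)$ equals $[n]$, $[e_\bot]$ and $[e_z]$ with respective probabilities
$$p_n=\tfrac12(1-q/2)^{H-1}\ge\tfrac14,\qquad p_\bot=\tfrac12-p\ge\tfrac14,\qquad p_z=p .$$
Under $\pi^\star$, it equals either $[e_\bot]$ or
$$[(1-q)e_0+qe_z]=k[n]-\tfrac{kq}2[e_\bot]+q[e_z],\qquad k=\frac{1-q}{1-q/2}\in[0,1]. \tag{15}$$

*Relative condition number.* By (15), every linear $f$ satisfies
$$\mathbb E_{\pi^\star}f^2\le3\big(f([n])^2+f([e_\bot])^2+q^2f([e_z])^2\big)\le(12+3q^2/p)\,\mathbb E_\mu f^2 .$$
Also $\mathbb E(f(\tau^0)+f(\tau^1))^2\ge2\,\mathbb E_\mu f^2$.

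Take $q=\min\{1/H,\sqrt{\alpha p}/5\}$. Then Lemma B.3 applies with $\beta=12+3q^2/p\le\alpha/4$. So $HR\sqrt{\alpha\varepsilon}$ is unavoidable. Choosing whichever of Constructions II and III gives the larger gap proves Theorem 5.3.

*Generalized coverage.* By (15),
$$\lambda^{\pi^\star}=c_n[n]+c_\bot[e_\bot]+c_z[e_z],$$
where $|c_n|,|c_\bot|\le1$, $|c_z|\le q$, and the three coefficients sum to one.

Write $\phi_h=\phi(s_h,a_h)$. On the support of $\mu$, the indicators of these three feature vectors are the linear functions
$$I_n=\frac{\phi_H^\top e_0}{1-q/2},\qquad I_\bot=\phi_1^\top\Big(e_\bot-\frac{q}{2-q}e_0\Big),\qquad I_z=\frac1H\sum_h\phi_h^\top e_z .$$
Their coefficient vectors have Euclidean norms at most $2$, $2$ and $1/\sqrt H$. The constant $1$ has a coefficient vector of norm $2$.

Let $g=\sum_jc_jI_j/p_j$. Then $\mathbb E_\mu[g\,\phi(\tau)]=\lambda^{\pi^\star}$ and $\mathbb E_\mu g=1$. Let $y$ be the coefficient vector of $f=g/2-1/4$. Then
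$$\Sigma^{\rm avg}y=2\,\mathbb E_\mu\big[(f+\mathbb E_\mu f)\,\phi(\tau)\big]=\lambda^{\pi^\star},\qquad \|y\|_2\le9+\frac{q}{2p\sqrt H}.$$

Take $q=\min\{1/H,\ p\sqrt{H\nu}\}$. Then $\|y\|_2\le9+\sqrt\nu/2\le\sqrt\nu$, so Assumption 6.1 holds. So $HR\sqrt{H\nu}\,\varepsilon$ is unavoidable. Choosing whichever of Constructions I and III gives the larger gap proves Theorem 6.3. ∎
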